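# A Short Proof of the Error Bound for Regression with Radial Kernels on Local Mesh Support

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kernel regression estimate can be computed at the nodes of a finite element mesh and then interpolated. For this method, Navarro-González, Villacampa, Cortés-Molina and Ivorra stated the bound $Mdh^2+\sqrt{2/\pi}\,\sigma$ for the expected absolute error at inner points, working up to a boundary tolerance $\chi$. This work gives a short proof, which applies Jensen's inequality to the nodes of an element and to pairs of points symmetric about a node. It uses no approximate equalities and drops the original hypothesis on the axial core. Read literally, with no allowance for $\chi$ and no restriction on the kernel, the bound is false. It is proved here with an explicit remainder, linear in $\chi$, for convex or star-shaped domains, non-negative shape functions that reproduce affine functions, nodes within the tolerance, and kernels with normalised second moment at most $7dh^2/4$. This threshold is sharp. For the Gaussian kernel of width $h$, the leading term improves to $\frac38Mdh^2$. In that case the domain may also be any finite union of grid cubes, with the tolerance imposed only at the evaluation point, at the price of a remainder of order $\chi^{1/4}$.

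**Keywords:** radial kernels; local mesh support; non-parametric regression; error bound; Jensen's inequality

## 1. Introduction

A basic task in numerical modelling is to recover a function $f$ on a bounded domain $\Omega\subset\mathbb R^d$ from perturbed values

$$y^S(x)=f(x)+e^S(x).\tag{1}$$

The method of [1] divides $\Omega$ into elements of edge $h$, takes a radial average of $y^S$ around each node, and interpolates these averages. Its main theoretical result ([1], Proposition 3) concerns the resulting estimate $\hat z^S(x_o)$ at a point $x_o$ lying in two inner regions of $\Omega$, the core and the axial core of width $\chi$. It states that

$$E\big[|\hat z^S(x_o)-f(x_o)|\big]\le Mdh^2+\sqrt{2/\pi}\,\sigma,\tag{2}$$

where $M$ bounds the Hessian of $f$ and $\sigma$ is the standard deviation of the Gaussian noise.

The argument in [1], which is the only earlier one known to the present author, expands $f$ about $x_o$ inside every nodal integral. It identifies the normalising factors of the different nodes and splits the gradient term in two. One part is discarded through the axial core and the other is cancelled through the shape functions. The quadratic remainder is then bounded, and the proof ends with $\frac12Mdh^2$ in place of $Mdh^2$.

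That argument relies on three conventions that do not appear in (2):

1. Quantities of size $\chi$ are treated as zero.
2. The nodes, and not only $x_o$, are taken in the cores.
3. The kernel average of $\|x-x_o\|^2$ is taken to be at most $dh^2$.

Each of these points affects the validity of (2), as Section 3.3 shows, so the literal statement cannot be proved. The result proved here is (2) with the effect of $\chi$ written out, with the nodes in the core alone, and with the third convention relaxed to the sharp condition.

The proof compares each nodal average with the value of $f$ at its own node. Both this difference and the interpolation error are then instances of a single inequality for convex combinations, and no gradient term arises.

The ingredients are classical. The nodal averages are continuous versions of the Nadaraya–Watson estimator [2,3]. Interpolated kernel estimates were studied by Jones [4] for densities. For regression they were studied by Gao et al. [5], whose asymptotic analysis also treats the interpolation error separately. Sharp interpolation bounds in terms of the Hessian are due to Kilizhekov [6] and Waldron [7] for simplices, and to Guessab and Schmeisser [8] for convex polytopes. Proposition 1 below is a known inequality of this kind, and the device used to prove it appears, for example, in Wąsowicz ([9], Lemma 5). Pairing symmetric points is the usual proof of the left Hermite–Hadamard inequality. The noise is estimated as in [1]. The contribution of this work is the way these steps are combined, with an exact treatment of the boundary. No result of the cited papers is assumed.

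Section 2 fixes the notation. Sections 3.1 and 3.2 contain the whole proof. Section 3.3 gives the counterexamples, Section 3.4 treats other domains, and Section 4 compares the two arguments.

## 2. Materials and Methods

### 2.1. Radial Kernels on a Mesh

The domain $\Omega$ is a compact union of finitely many elements. The function $f\in C^2(\Omega)$ has a Hessian of operator norm at most $M$, and $D=\max_\Omega f-\min_\Omega f$.

**Definition 1.** Let $\Phi(r,\omega)\ge0$ be a radial kernel of width $\omega$, with total mass $W^0=\int_{\mathbb R^d}\Phi(\|u\|,\omega)\,du\in(0,\infty)$. Its density and its normalised second moment, assumed finite, are

$$k(u)=\frac{\Phi(\|u\|,\omega)}{W^0},\qquad \rho^2=\int_{\mathbb R^d}\|u\|^2k(u)\,du.\tag{3}$$

The Gaussian kernel $\Phi(r,\omega)=e^{-(r/\omega)^2}$ has $W^0=\pi^{d/2}\omega^d$ and $\rho^2=d\omega^2/2$. The algorithm of [1] takes $\omega=h$.

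**Definition 2.** For $\zeta\in\Omega$, let $W^0(\zeta)=\int_\Omega\Phi(\|x-\zeta\|,\omega)\,dx$. The *core* $K^0_\Omega(\omega,\chi)$ is the set of points $\zeta\in\Omega$ with $W^0-W^0(\zeta)\le\chi$. When $W^0(\zeta)>0$, the *weighted average* of $f$ at $\zeta$ is the number $c_*(\zeta)$ determined by

$$\int_\Omega\big[f(x)-c_*(\zeta)\big]\,\Phi(\|x-\zeta\|,\omega)\,dx=0.\tag{4}$$

The *axial core* of [1] is the set of points $\zeta$ at which every coordinate of $\int_\Omega(x-\zeta)\Phi(\|x-\zeta\|,\omega)\,dx$ has modulus at most $\chi$. It appears below only in the counterexamples.

**Definition 3.** Let $x_o$ belong to a convex element $\Omega_l$ contained in a cube of edge $h$. Let $\zeta_1,\dots,\zeta_Q$ be the nodes of $\Omega_l$, with $W^0(\zeta_r)>0$. The values $N_r=N_r(x_o)$ of the shape functions are assumed to satisfy

$$N_r\ge0,\qquad\sum_rN_r=1,\qquad\sum_rN_r\zeta_r=x_o.\tag{5}$$

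The *regression estimate* of $f$ at $x_o$ is

$$\hat z(x_o)=\sum_rN_r\,c_*(\zeta_r).\tag{6}$$

Conditions (5) hold for multilinear shape functions on cubes and linear ones on simplices, and all three are used in [1]. If $b$ is the centre of the cube, the spread $v$ of the nodes about $x_o$ satisfies

$$v:=\sum_rN_r\|\zeta_r-x_o\|^2=\sum_rN_r\|\zeta_r-b\|^2-\|x_o-b\|^2\le\frac{dh^2}{4}.\tag{7}$$

### 2.2. Random Fields

**Definition 4.** A *Gaussian experimental realisation* of $f$ is a field (1) in which $e^S$ is jointly measurable and each $e^S(x)$ is a centred Gaussian variable with standard deviation at most $\sigma$. Replacing $f$ by $y^S$ in (4) and (6) defines $\hat z^S(x_o)$.

In particular, $E[|e^S(x)|]\le\sqrt{2/\pi}\,\sigma$. Nothing is assumed about the correlation between different points.

## 3. Results

### 3.1. Convex Combinations

**Proposition 1.** *Let $p=\sum_i\lambda_ip_i$ be a convex combination of finitely many points of a convex set $C\subset\Omega$. Then*

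$$\Big|\sum_i\lambda_if(p_i)-f(p)\Big|\le\frac M2\sum_i\lambda_i\|p_i-p\|^2.\tag{8}$$

**Proof:** The two functions $g_\pm(x)=\frac M2\|x-p\|^2\pm f(x)$ have positive semidefinite Hessians, so they are convex on $C$. Jensen's inequalities $g_\pm(p)\le\sum_i\lambda_ig_\pm(p_i)$ are the two halves of (8). □

### 3.2. The Error on Inner Points

**Proposition 2.** (Main bound). *In the setting of Section 2, let $\Omega$ be convex and let the nodes of $\Omega_l$ belong to $K^0_\Omega(\omega,\chi)$. Then*

$$E\big[|\hat z^S(x_o)-f(x_o)|\big]\le\frac M2(\rho^2+v)+\sqrt{2/\pi}\,\sigma+\frac{2D\chi}{W^0}.\tag{9}$$

**Proof:** *Interpolation.* By (5) and Proposition 1,

$$\Big|\sum_rN_rf(\zeta_r)-f(x_o)\Big|\le\frac M2\,v.\tag{10}$$

*Nodal averages.* Fix a node $\zeta$, and extend $f$ to a function $F$ on $\mathbb R^d$ by giving it the constant value $c_*(\zeta)$ outside $\Omega$. Then (4) holds for $F$ with the integral taken over $\mathbb R^d$. Since $k$ is even,

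$$c_*(\zeta)=\int_{\mathbb R^d}m(u)k(u)\,du,\qquad m(u)=\frac{F(\zeta+u)+F(\zeta-u)}2.\tag{11}$$

If the segment joining $\zeta-u$ and $\zeta+u$ lies in $\Omega$, Proposition 1 gives $|m(u)-f(\zeta)|\le\frac M2\|u\|^2$. Call the remaining vectors $u$ *exceptional*. For these, $|m(u)-f(\zeta)|\le D$, because all values of $F$ lie between $\min f$ and $\max f$.

As $\Omega$ is convex, $u$ is exceptional only when $\zeta+u$ or $\zeta-u$ is outside $\Omega$. Each of these two conditions has $k$-mass at most $\chi/W^0$. Integrating against $k$,

$$|c_*(\zeta)-f(\zeta)|\le\frac M2\rho^2+\frac{2D\chi}{W^0}.\tag{12}$$

*Noise.* By linearity, $\hat z^S(x_o)-\hat z(x_o)=\int_\Omega e^S(x)w(x)\,dx$, where $w(x)=\sum_rN_r\Phi(\|x-\zeta_r\|,\omega)/W^0(\zeta_r)$ is a probability density on $\Omega$. By Tonelli's theorem,

$$E\big[|\hat z^S(x_o)-\hat z(x_o)|\big]\le\int_\Omega E\big[|e^S(x)|\big]\,w(x)\,dx\le\sqrt{2/\pi}\,\sigma.\tag{13}$$

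Averaging (12) with the weights $N_r$ and adding (10) and (13) gives (9). □

**Corollary 1.** *Under the hypotheses of Proposition 2, suppose that $\rho^2+v\le2dh^2$, which holds whenever $\rho^2\le7dh^2/4$. Then*

$$E\big[|\hat z^S(x_o)-f(x_o)|\big]\le Mdh^2+\sqrt{2/\pi}\,\sigma+\frac{2D\chi}{W^0}.\tag{14}$$

*The term $Mdh^2$ can be replaced by $\frac12Mdh^2$ if $\rho^2+v\le dh^2$, and by $\frac38Mdh^2$ for the Gaussian kernel with $\omega=h$.*

**Proof:** Insert (7) in (9). In the Gaussian case, $\rho^2+v\le dh^2/2+dh^2/4$. □

For $\chi=0$, or with $\chi$ neglected as in [1], inequality (14) is exactly (2). In that situation $\rho^2+v$ is the kernel average of $\|x-x_o\|^2$, so the condition $\rho^2+v\le dh^2$ is the third convention of the Introduction. The corollary therefore recovers both the constant stated in [1] and the smaller one reached at the end of its proof.

### 3.3. Necessity of the Conditions

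Since the noise is centred,

$$E\big[|\hat z^S(x_o)-f(x_o)|\big]\ge|\hat z(x_o)-f(x_o)|.\tag{15}$$

Thus, if $|\hat z(x_o)-f(x_o)|>Mdh^2$ for some $f$, a large multiple of $f$ violates (2) for any given $\sigma$. In the numerical cases below, $\Omega=[0,1]$ carries a uniform mesh with linear shape functions.

**Example 1.** (The moment condition is sharp). Under the hypotheses of Proposition 2 with $\chi=0$, take $f(x)=\frac M2\|x-x_o\|^2$. Then $m(u)=\frac M2(\|\zeta-x_o\|^2+\|u\|^2)$ for $k$-almost every $u$, so

$$\hat z(x_o)-f(x_o)=\frac M2(\rho^2+v).$$

Hence, for $\chi=0$, inequality (2) holds for every $f$ **if and only if** $\rho^2+v\le2dh^2$. At the centre of a cubic element with its vertices as nodes, this condition reads $\rho^2\le7dh^2/4$.

For instance, let $h=1/10$ and $x_o=9/20$, and let $\Phi$ be the indicator of $r\le\omega$ with $\omega=3h$. The point $x_o$ and both nodes lie in both cores with $\chi=0$. Here $\rho^2=3h^2$, and the error is $\frac{13}8Mh^2$.

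**Example 2.** (A remainder is needed when $\chi>0$). Take the Gaussian kernel with $\omega=h\le1/5$, the point $x_o=1/4$ and $f(x)=x$, so that $M=0$. Both nodes lie in $(0,1/2)$, and at each of them

$$c_*(\zeta)-f(\zeta)=\frac{h^2}{2W^0(\zeta)}\Big(e^{-\zeta^2/h^2}-e^{-(1-\zeta)^2/h^2}\Big)>0.$$

Therefore $\hat z(x_o)>f(x_o)$. For any $\chi>0$, the point $x_o$ and its nodes lie in both cores once $h$ is small. So (2) fails without a remainder, even for the kernel and width used in [1].

**Example 3.** (For general kernels, a condition at $x_o$ alone is not enough). Let $h\le1/2$, $x_o=h/2$ and $f(x)=x$, and let $\Phi$ be the indicator of $r\le\omega$ with $\omega=h/2$. Then $x_o$ lies in both cores with $\chi=0$, and $\rho^2=h^2/12$. However, $c_*(0)=h/4$ and $c_*(h)=h$, so the error is $h/8$ although $M=0$.

### 3.4. Other Domains

Convexity covers the normalised domain $[0,1]^d$ of [1]. The expansion about $x_o$ used there also makes sense when $\Omega$ is only star-shaped, and the result extends to that case.

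**Proposition 3.** *Proposition 2 and Corollary 1 remain true if convexity of $\Omega$ is replaced by the condition that $\Omega$ is star-shaped with respect to $x_o$.*

**Proof:** Let $T$ be the affine function tangent to $f$ at $x_o$, so that $|f(x)-T(x)|\le\frac M2\|x-x_o\|^2$ on $\Omega$. If both points $\zeta\pm u$ lie in $\Omega$, averaging this inequality over them gives

$$|m(u)-T(\zeta)|\le\frac M2\big(\|\zeta-x_o\|^2+\|u\|^2\big).$$

The other vectors $u$ have $k$-mass at most $2\chi/W^0$, and for them $|m(u)-T(\zeta)|\le D+\frac M2\|\zeta-x_o\|^2$. Integrate using (11), sum over the nodes using $\sum_rN_rT(\zeta_r)=f(x_o)$, and add (13). □

For the kernel and the cubic mesh of [1], neither the shape of the domain nor the position of the nodes needs to be restricted.

**Proposition 4.** *Let the elements be finitely many closed cubes of a regular grid of edge $h$, let $\Phi$ be the Gaussian kernel with $\omega=h$, and let $x_o\in K^0_\Omega(h,\chi)$. Then*

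$$E\big[|\hat z^S(x_o)-f(x_o)|\big]\le\frac38Mdh^2+\sqrt{2/\pi}\,\sigma+13^d\,D\,\Big(\frac{\chi}{W^0}\Big)^{1/4}.\tag{16}$$

**Proof:** In Proposition 2, the convexity of $\Omega$ and the core hypothesis were used only to bound the $k$-mass $\beta$ of the exceptional vectors at a node $\zeta$. It therefore suffices to show that $\beta\le13^d(\chi/W^0)^{1/4}$.

Let $th$ be the distance from $\zeta$ to the complement of $\Omega$. An exceptional vector has $\|u\|\ge th$, so

$$\beta\le e^{-t^2/2}\int_{\mathbb R^d}e^{\|u\|^2/(2h^2)}k(u)\,du=2^{d/2}e^{-t^2/2}.$$

Some grid cube with interior outside $\Omega$ is at distance $th$ from $\zeta$. All its points are within $(t+2\sqrt d)h$ of $x_o$. Counting only the kernel mass in this cube,

$$\frac{\chi}{W^0}\ge\pi^{-d/2}e^{-(t+2\sqrt d)^2}\ge\pi^{-d/2}e^{-2t^2-8d}.$$

Hence $\beta\le(\sqrt2\,\pi^{1/8}e^2)^d(\chi/W^0)^{1/4}$, and $\sqrt2\,\pi^{1/8}e^2<13$. □

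## 4. Discussion

The proof of the main bound consists of two uses of Jensen's inequality and the estimate of the noise. Three parts of the argument in [1] are no longer required:

1. The integrated Taylor expansion and the splitting of its gradient term are replaced by Proposition 1.
2. The axial core is unnecessary, because a node is exactly the midpoint of each symmetric pair.
3. The normalising factors of different nodes are never compared, because extending $f$ by its own average turns (4) into an integral over the whole space.

The shorter argument also gives more information. It identifies the sharp leading term $\frac M2(\rho^2+v)$, and it measures the error committed by neglecting $\chi$. Example 2 shows that some remainder must be kept, but the remainders in (9) and (16) are not claimed to be optimal.

Like Proposition 3 of [1], these results concern the estimate defined by integrals. Replacing the integrals by sums over a finite sample introduces a further error, which depends on the placement of the sample points and is not studied here.

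## References

1. Navarro-González, F.J.; Villacampa, Y.; Cortés-Molina, M.; Ivorra, S. Numerical non-linear modelling algorithm using radial kernels on local mesh support. *Mathematics* **2020**, *8*, 1600.
2. Nadaraya, E.A. On estimating regression. *Theory Probab. Appl.* **1964**, *9*, 141–142.
3. Watson, G.S. Smooth regression analysis. *Sankhyā Ser. A* **1964**, *26*, 359–372.
4. Jones, M.C. Discretized and interpolated kernel density estimates. *J. Am. Stat. Assoc.* **1989**, *84*, 733–741.
5. Gao, Y.; Pan, R.; Li, F.; Zhang, R.; Wang, H. Grid point approximation for distributed nonparametric smoothing and prediction. *arXiv* **2024**, arXiv:2409.14079.
6. Kilizhekov, Yu.A. Approximation error for linear polynomial interpolation on $n$-simplices. *Math. Notes* **1996**, *60*, 378–382.
7. Waldron, S. The error in linear interpolation at the vertices of a simplex. *SIAM J. Numer. Anal.* **1998**, *35*, 1191–1200.
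8. Guessab, A.; Schmeisser, G. Sharp error estimates for interpolatory approximation on convex polytopes. *SIAM J. Numer. Anal.* **2005**, *43*, 909–923.
9. Wąsowicz, S. Hermite–Hadamard-type inequalities in the approximate integration. *arXiv* **2008**, arXiv:0807.4130.
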